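\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Parallel Speedup in Stochastic Decentralized Non-Smooth Optimization over Fixed and Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
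\maketitle

\begin{abstract}
We consider non-smooth convex and convex-concave problems whose terms are stored at $n$ nodes and accessed through noisy subgradients. Methods with $\cO(1/\varepsilon)$ communication rounds gain nothing from having $n$ sources of samples, while minibatch methods pay the network diameter at each of $\varepsilon^{-2}$ steps. We determine the trade-off between rounds and oracle calls, with no similarity assumption on the local functions. For the worst time-varying network of a given diameter we find the minimax error up to universal constants: any speedup beyond a constant costs as many rounds as minibatching. Fixed networks are much better. On every fixed graph we find the leading term of the minimax error up to universal constants, and it depends only on the growth of balls. For every periodic time-varying network we find the leading term up to a factor $\cO(\sqrt{\log n})$. The upper bounds come from a reduction to online learning in which the nodes need not agree. The lower bounds hold for randomized algorithms with arbitrary messages.
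\end{abstract}

\section{Introduction}

Decentralized optimization is used in control, sensor networks and machine learning when the data cannot be gathered in one place \cite{nedic,duchi}. Each of $n$ nodes holds one term of the objective and talks to its current neighbors. In stochastic problems there is a second reason to use many nodes. They draw samples in parallel, so each of them should need fewer.

For non-smooth problems, this second benefit is absent from the methods known to be optimal in communication. Let the local functions be $M$-Lipschitz, let the domain have radius $R$, and let the oracle have variance $\sigma^2$. On fixed networks, $\cO(1/\varepsilon)$ rounds suffice \cite{lan,scaman}. On time-varying networks with condition number $\chi$, the optimal number is $\Theta(\chi MR/\varepsilon)$ \cite{kovalev24}. Divilkovskiy and Gasnikov \cite{dg} attain it for stochastic convex and saddle point problems with $\cO((M+\sigma)^2R^2/\varepsilon^2)$ oracle calls at \emph{every} node. They compare this count with the single-machine lower bound. However, the $\sigma^2$ part of that bound restricts only the \emph{total} number of calls. Minibatching \cite{dekel} divides this part by $n$, but it uses $\cO(DM^2R^2/\varepsilon^2)$ rounds, where $D$ is the time needed to cross the network. This leaves the basic question open: how much communication does a given speedup require?

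The closest results concern other settings. When all nodes sample the same function, Woodworth et al.\ \cite{graph} bound the error through the dependency graph of the oracle calls. For smooth functions under intermittent communication, the better of single-machine and minibatch methods is optimal up to logarithms \cite{minmax}. The benefit of averaging over nearby nodes is studied in \cite{vogels}. Tyurin and Richt\'arik \cite{tyurin} use it to obtain nearly optimal time complexities for identical functions. For different functions their method waits for the farthest node at every step, which is optimal for smooth non-convex problems. Nearly optimal methods for smooth stochastic convex problems on networks are given in \cite{kluger}.

We answer the question for non-smooth problems with arbitrary local functions. The main finding is that differences between the functions can be reconciled with only $\cO(DMR/\varepsilon)$ rounds, however the noise is averaged. The leading cost is then set by how quickly each subset of the nodes can assemble successive minibatches from its own samples. Table~\ref{tbl} lists the consequences.

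\begin{table}[h]
\centering
\caption{Rounds needed when each node makes $\cO((M+\sigma)^2R^2/(s\varepsilon^2))$ oracle calls. Here $\kappa=MR/\varepsilon$, the speedup $s$ is at most of order $\min\{n,1+\sigma^2/M^2\}$, and $s_0$ is a constant.}
\label{tbl}
\begin{tabular}{llll}
\toprule
\textbf{Network} & \textbf{Speedup} & \textbf{Rounds} & \textbf{Reference}\\
\midrule
Any & $s=1$ & $\cO(\chi\kappa)$ & \cite{dg}\\
Any & any & $\cO(D\kappa^2)$ & minibatching\\
\midrule
Worst time-varying & $s\ge s_0$ & $\Theta(D\kappa^2)$ & Corollary~\ref{cor}\\
Every fixed graph & any & $\cO(D\kappa+s\kappa^2)$ & Theorem~\ref{th:fix}\\
$\nu$-dimensional grid & $s\ge s_0$ & $\Theta(n^{1/\nu}\kappa+s^{1/\nu}\kappa^2)$ & Corollary~\ref{cor}\\
Every periodic network & any & given by the rate \eqref{eq:rho} & Proposition~\ref{pr:gen}, Theorem~\ref{th:gen}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem statement}

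Let $\cC\subset\R^d$ be a compact convex set that contains $0$ and lies in the Euclidean ball of radius $R$ around $0$. We study the problems
\begin{gather}
\min_{x\in\cC}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\label{prob:cvx}\\
\min_{\xi\in\cC_\xi}\max_{\zeta\in\cC_\zeta}\Big[f(\xi,\zeta)=\frac1n\sum_{i=1}^n f_i(\xi,\zeta)\Big],
\qquad \cC=\cC_\xi\times\cC_\zeta,\quad x=(\xi,\zeta).\label{prob:spp}
\end{gather}
Problem \eqref{prob:cvx} is the case $\cC_\zeta=\{0\}$ of \eqref{prob:spp}. We prove the upper bounds for \eqref{prob:spp} and the lower bounds for \eqref{prob:cvx} on a ball, so every result covers both.

\begin{assumption}\label{ass:f}
Every $f_i$ is $M$-Lipschitz on $\cC$, convex in $\xi$ and concave in $\zeta$.
\end{assumption}

\begin{definition}[Gap function]
For $x'=(\xi',\zeta')$ put
\[
\Delta_i(x',x)=f_i(\xi',\zeta)-f_i(\xi,\zeta'),\qquad
G(x')=\max_{x\in\cC}\frac1n\sum_{i=1}^n\Delta_i(x',x).
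\]
\end{definition}

For \eqref{prob:cvx} this is $f(x')-\min f$. For \eqref{prob:spp} it is the full duality gap, which dominates the gap against a fixed solution used in \cite{dg}. The function $\Delta_i(\cdot,x)$ is convex, $2M$-Lipschitz and zero at $x$. In particular, $0\le G\le4MR$.

\section{Stochastic decentralized setting}

The network is a sequence of directed graphs on $\cV=\{1,\dots,n\}$, one for each communication round. In a round, every node sends an arbitrary message along each outgoing edge. A received message can be forwarded from the next round on.

\begin{assumption}\label{ass:D}
In any $D$ consecutive rounds, information can travel from every node to every other node.
\end{assumption}

\begin{remark}
For a fixed graph, $D$ is the diameter. The papers \cite{kovalev24,dg} assume gossip matrices $W_k$ that are supported on the edges and the diagonal, have zero row and column sums, and satisfy $\norm{W_kx-x}^2\le(1-1/\chi)\norm x^2$ for $x\perp\mathbf 1$. Then Assumption~\ref{ass:D} holds with $D=\lceil2\chi\ln n\rceil$. Indeed, a product of that many matrices $I-W_k$ differs from $\mathbf 1\mathbf 1^\top/n$ by less than $1/n$ in norm, so it has no zero entry.
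\end{remark}

\begin{definition}[Stochastic oracle]
A call of node $i$ at $x\in\cC$ uses fresh independent randomness and returns $\tilde g_i(x)$. Its mean $g_i(x)$ belongs to $\partial_\xi f_i(x)\times\partial_\zeta(-f_i)(x)$, and
\[
\norm{g_i(x)}\le M,\qquad \E\norm{\tilde g_i(x)-g_i(x)}^2\le\sigma^2.
\]
\end{definition}

The noise enters our bounds through the batch size that reduces it to order $M$:
\[
b=1+\lfloor\sigma^2/(16M^2)\rfloor.
\]

In an \emph{oracle step}, every node makes one call. A \emph{schedule} is an ordering, fixed in advance, of $K\ge1$ rounds and $N\ge1$ oracle steps. We denote the node of a call $q$ by $i(q)$ and its query point by $x_q$. We write $p\prec q$, and call $p$ an \emph{ancestor} of $q$, if the answer to $p$ can reach $i(q)$ before $q$ is made. This relation is transitive.

An algorithm chooses $x_q$ as any measurable function of a shared random seed and the answers to the ancestors of $q$. In the lower bounds, the algorithm knows the network, and its output $x_o$ may depend on all the answers. In the upper bounds, $x_o$ is known to every node at the end. For a given network and schedule, the dimension-free minimax error is
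\[
\Err=\sup_{d,\,\cC}\ \inf_{\text{algorithms}}\ \sup_{f_i,\,\tilde g_i}\ \E\,G(x_o).
\]

The next definition counts the successive minibatches that a set of nodes can assemble. The other nodes relay messages but supply no samples.

\begin{definition}[Ranks]\label{def:rank}
Let $\emptyset\ne U\subset\cV$. The \emph{rank} $r_U(q)$ of a call $q$ at a node of $U$ is one plus the $b$-th largest rank among its ancestors at nodes of $U$. It equals $1$ if there are fewer than $b$ such ancestors. Put
\[
\Lambda(U)=\max_q r_U(q),\qquad \Lambda_j=\min_{|U|=j}\Lambda(U).
\]
\end{definition}

\section{Decentralized reformulation and the Algorithm}

We reduce both problems to an online problem in which each node is charged only for its own loss at its own point.

\begin{definition}[Learner]
A \emph{learner} consists of the following.
\begin{enumerate}
\item $P$ disjoint stretches of the schedule, called phases.
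\item Deterministic weights $w_q\ge0$ on the calls in these phases. In each phase the weights at each node sum to $1/n$, and at least $D$ rounds follow the last call of positive weight.
\item A rule that chooses $x_q\in\cC$ from the feedback vectors $\tilde v_p$, $p\prec q$.
\end{enumerate}
With $v_q$ the conditional mean of $\tilde v_q$, the regret of the learner is
\[
\Reg=\frac1P\,\E\max_{x\in\cC}\sum_q w_q\ip{v_q}{x_q-x}.
\]
\end{definition}

Regret of this kind is studied in cooperative online learning \cite{coop}. It does not force the query points of different nodes to be close, so by itself it does not solve \eqref{prob:cvx}. Algorithm~\ref{alg} adds two slowly changing terms to the feedback. They make the \emph{time averages} of the query points agree.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} a learner with $P$ phases;\quad $\gamma=M/R$,\quad $z^1=0$,\quad $y_i^1=0$
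\For{$t=1,\dots,P$}
\State $\bar y^t=\frac1n\sum_i y_i^t$
\State run phase $t$ of the learner, giving each call $q$ at node $i$ the feedback
\Statex \hspace{5em}$\tilde v_q=\tilde g_i(x_q)+y_i^t-\bar y^t+\gamma(x_q-z^t)$
\State $\bar x_i^t=n\sum_{q\text{ in phase }t,\ i(q)=i}w_qx_q$ \Comment{Shared in the last $D$ rounds of the phase}
\State $z^{t+1}=\frac1n\sum_i\bar x_i^t$,\qquad $y_i^{t+1}=\proj_{\{\norm y\le2M\}}\big(y_i^t+\gamma(\bar x_i^t-z^{t+1})\big)$
\EndFor
\State \textbf{output:} $x_o=\frac1P\sum_{t=1}^P z^{t+1}$
\end{algorithmic}
\end{algorithm}

The added terms come from an augmented Lagrangian, as in online ADMM \cite{oadm}. Updating them rarely is the idea of communication sliding \cite{lan}. In sliding, each node works alone between updates. Here the nodes may pool their samples in any way, although their functions differ.

\begin{theorem}\label{th:red}
For every learner, Algorithm~\ref{alg} satisfies $\norm{v_q}\le7M$ and
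\[
\E\,G(x_o)\le\Reg+\frac{5MR}{2P}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:red}. We use two learners. The first splits the nodes into clusters, each of which runs its own minibatch gradient method (Lemma~\ref{lem:cluster}). The second is for networks that have no lasting clusters. It passes iterates along the ranks of Definition~\ref{def:rank} for several nested sets at once (Appendix~\ref{app:gen}).

\section{Optimal convergence rate}

Assumptions~\ref{ass:f} and~\ref{ass:D} hold throughout, and $c,C>0$ denote universal constants. We need three rates. For an arbitrary network and schedule, put
\begin{equation}\label{eq:rho}
\rho=\frac1n\sum_{j=1}^n\frac1{\sqrt{\Lambda_j}}.
\end{equation}
For a fixed undirected graph, let $V_i(h)$ be the number of nodes within distance $h$ of $i$, and put
\begin{equation}\label{eq:fix}
\tau_i=\min\Big\{1,\ \min_{h=0,1,\dots}\Big(\frac hK+\frac b{NV_i(h)}\Big)\Big\},\qquad
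\rho_{\rm fix}=\frac1{\sqrt N}+\frac1n\sum_{i=1}^n\sqrt{\tau_i}.
\end{equation}
For the worst case over time-varying networks, put
\begin{equation}\label{eq:tv}
\rho_{\rm tv}=\min\bigg\{1,\ \frac DK+\frac1{\sqrt N}+\sqrt{\frac b{nN}}+\min\Big\{\sqrt{\frac bN},\sqrt{\frac DK}\Big\}\bigg\}.
\end{equation}

We start with the lower bounds. Each holds for every schedule.

\begin{proposition}[Lower bound for every network]\label{pr:gen}
On every time-varying network,
\[
\Err\ge cMR\,\rho\big/\sqrt{1+\ln n}.
\]
\end{proposition}

\begin{proposition}[Lower bound for every fixed graph]\label{pr:fix}
On every fixed connected undirected graph, $\Err\ge cMR\,\rho_{\rm fix}$.
\end{proposition}

\begin{proposition}[Lower bound in the worst case]\label{pr:tv}
Let $2\le D\le n/3+1$. There is an undirected time-varying network satisfying Assumption~\ref{ass:D}, with condition number $\chi\le6D$, on which $\Err\ge cMR\,\rho_{\rm tv}$.
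\end{proposition}

Algorithm~\ref{alg} attains these rates.

\begin{theorem}[Upper bound for every periodic network]\label{th:gen}
Let the network and the schedule consist of $E$ identical periods, each with at least $D$ rounds and at least one oracle step. There is a learner, depending on the graphs of one period, for which
\[
\E\,G(x_o)\le CMR\,(\rho+1/E).
\]
\end{theorem}

\begin{theorem}[Upper bound for every fixed graph]\label{th:fix}
On every fixed connected undirected graph, and for all $K$ and $N$, there are a schedule and a learner for which
\[
\E\,G(x_o)\le CMR\,(\rho_{\rm fix}+D/K).
\]
\end{theorem}

\begin{theorem}[Upper bound in the worst case]\label{th:tv}
For all $K$ and $N$, there are a schedule and a learner that depend on the network only through $n$ and $D$, and for which $\E\,G(x_o)\le CMR\,\rho_{\rm tv}$.
\end{theorem}

If the budget does not allow a single phase, the output is $0$. Since $\rho,\rho_{\rm fix}\ge N^{-1/2}$, the terms $1/E$ and $D/K$ are of lower order as the run gets longer. In particular, once $K\ge DMR/\varepsilon$, the smallest budgets that reach accuracy $\varepsilon$ on a fixed graph are determined by \eqref{eq:fix} up to constants. The proofs are in Appendices~\ref{app:gen}--\ref{app:tv}.

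The number of oracle steps used in \cite{dg} is of order $b\kappa^2$, where $\kappa=MR/\varepsilon$. We can now state the price of dividing it by $s$.

\begin{corollary}[Price of a speedup]\label{cor}
There is a constant $s_0$ such that the following holds for $\kappa\ge s_0$ and $s_0\le s\le\min\{n,b\}$. Put
\[
K_*=\begin{cases}
D\kappa^2&\text{for the network of Proposition~\ref{pr:tv}},\\
n^{1/\nu}\kappa+s^{1/\nu}\kappa^2&\text{for the fixed grid }\{1,\dots,n^{1/\nu}\}^\nu.
\end{cases}
\]
Accuracy $\varepsilon$ is reached with $\cO(b\kappa^2/s)$ oracle steps and $\cO(K_*)$ rounds. Any algorithm that guarantees it with at most $b\kappa^2/s$ oracle steps needs $\Omega(K_*)$ rounds. On every fixed connected undirected graph, $\cO(b\kappa^2/s)$ oracle steps and $\cO(D\kappa+s\kappa^2)$ rounds suffice. For the grid, the constants depend on $\nu$.
\end{corollary}

Thus, for $\chi\le n$, the oracle count of \cite{dg} is optimal in the worst case among algorithms with at most $c\chi\kappa^2$ rounds. On a fixed path, by contrast, a speedup $s$ costs $n\kappa+s\kappa^2$ rounds, whereas minibatching takes $n\kappa^2$.

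\section{Examples}

We give two networks that $\chi$ and $D$ cannot tell apart, but whose optimal rates differ by a power of $n$. Let $n=b=k^2$ be divisible by $3$. Place one oracle step before each round, and let $K$ be a multiple of $n$. In both networks every graph is a star, so $\chi=n$, and $D$ is of order $n$.

In the first network, the hub cycles through a fixed third of the nodes. This is the network of Proposition~\ref{pr:tv} with $D=n/3+1$, so
\[
\Err\ge cMR\,n^{1/2}/\sqrt K.
\]

In the second network, the hub cycles through all the nodes. Fix $U$, and suppose that after some round all further calls in $U$ have rank at least $l$. Wait until members of $U$ have been the hub $2k$ more times. In each of the last $k$ of these rounds, the hub broadcasts its $k$ most recent calls. These $k^2=b$ calls are distinct and have rank at least $l$, so all later calls in $U$ have rank at least $l+1$. Members of $U$ are the hub $|U|K/n$ times in total. Hence $\Lambda_j\ge jK/(2nk)$ and $\rho\le2\sqrt{2k/K}$. A connected graph informs a new node in each round, so $D\le n$, and Theorem~\ref{th:gen} gives
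\[
\Err\le CMR\big(n^{1/4}/\sqrt K+n/K\big).
\]

\section{Conclusion}

Reconciling different non-smooth functions and averaging their noise are separate tasks. The first needs only $\cO(MR/\varepsilon)$ exchanges across the network. The second can be done locally on every fixed graph, but a time-varying network can make it global. This holds equally for convex and saddle point problems.

Several gaps remain. For general periodic networks our bounds differ by $\sqrt{\log n}$, and for non-periodic networks Proposition~\ref{pr:gen} has no matching upper bound here. The term $D/K$ is necessary on grids, but we do not claim that it is necessary on every graph. As in the lower-bound model of \cite{kovalev24}, we count rounds and do not limit message size. Our algorithms use this freedom when they flood the network. Finally, the lower bounds need high dimension, and we have not treated strongly convex problems.

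\appendix

\section{Proof of Theorem~\ref{th:red}}\label{app:red}

First, $\norm{v_q}\le M+4M+2\gamma R=7M$. Fix $x\in\cC$ and put
\[
d_i^t=\bar x_i^t-z^{t+1},\qquad Y_t=\frac1n\sum_i\norm{d_i^t}^2,\qquad \hat x_i=\frac1P\sum_t\bar x_i^t.
\]
Choose $y_i$ with $\norm{y_i}\le2M$ and $\ip{y_i}{\hat x_i-x_o}=2M\norm{\hat x_i-x_o}$. The subgradient inequalities in $\xi$ and $\zeta$ give $\Delta_i(x',x)\le\ip{g_i(x')}{x'-x}$. Since $\Delta_i(\cdot,x)$ is $2M$-Lipschitz and convex,
\begin{equation}\label{eq:r1}
\frac Pn\sum_i\Delta_i(x_o,x)\le\sum_q w_q\ip{g_{i(q)}(x_q)}{x_q-x}+\frac1n\sum_{t,i}\ip{y_i}{d_i^t}.
\end{equation}

Projection is non-expansive, so $\norm{y_i^{t+1}-y_i}^2\le\norm{y_i^t-y_i}^2+2\gamma\ip{y_i^t-y_i}{d_i^t}+\gamma^2\norm{d_i^t}^2$. Summing gives
\begin{equation}\label{eq:r2}
\frac1n\sum_{t,i}\ip{y_i}{d_i^t}\le\frac1n\sum_{t,i}\ip{y_i^t}{d_i^t}+\frac{2M^2}\gamma+\frac\gamma2\sum_tY_t.
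\end{equation}
Both $d_i^t$ and $y_i^t-\bar y^t$ sum to zero over $i$. Therefore
\begin{equation}\label{eq:r3}
\frac1n\sum_i\ip{y_i^t}{d_i^t}=\sum_{q\text{ in phase }t}w_q\ip{y_{i(q)}^t-\bar y^t}{x_q-x}.
\end{equation}

Next, $2\ip{x_q-z^t}{x_q-x}\ge\norm{x_q-x}^2-\norm{z^t-x}^2$, and by Jensen's inequality
\[
\sum_{q\text{ in phase }t}w_q\norm{x_q-x}^2\ge\frac1n\sum_i\norm{\bar x_i^t-x}^2=Y_t+\norm{z^{t+1}-x}^2.
\]
Summing over $t$ and using $\norm{z^1-x}\le R$, we obtain
\begin{equation}\label{eq:r4}
\frac\gamma2\sum_tY_t\le\sum_t\sum_{q\text{ in phase }t}w_q\ip{\gamma(x_q-z^t)}{x_q-x}+\frac{\gamma R^2}2.
\end{equation}
By \eqref{eq:r2}--\eqref{eq:r4}, the right side of \eqref{eq:r1} is at most $\sum_qw_q\ip{v_q}{x_q-x}+\frac52MR$. Maximize over $x$, divide by $P$ and take expectations. \qed

\section{Auxiliary lemmas}

Order the calls chronologically, breaking ties by node index. In this order the vectors $\omega_q=\tilde v_q-v_q$ are martingale differences with $\E\norm{\omega_q}^2\le\sigma^2\le16M^2b$.

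\begin{lemma}\label{lem:rank}
For calls at nodes of $U$, the following hold.
\begin{enumerate}
\item[(a)] If $p\prec q$, then $r_U(p)\le r_U(q)$. Also, $\Lambda(U)\le N$, and $\Lambda(U)$ is non-decreasing in $U$.
\item[(b)] A call of rank $l\ge2$ has at least $b$ ancestors of rank exactly $l-1$, and hence at least $b(l-1)$ ancestors.
\item[(c)] If the schedule is cut into consecutive pieces, then $\Lambda(U)$ is at most the sum of its values on the pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Ancestors of $p$ are ancestors of $q$. The other two claims follow by induction over the oracle steps.

(b) Among the call and its ancestors, take an earliest call of rank $l$. It has $b$ ancestors of rank at least $l-1$, and none of rank $l$ or more.

(c) It suffices to treat two pieces. Let $\Lambda'$ be the value on the first, and let $r''$ be the ranks computed within the second. By induction, $r_U(q)\le\Lambda'+r''(q)$ on the second piece. Indeed, an ancestor of rank at least $\Lambda'+r''(q)$ lies in the second piece and has $r''\ge r''(q)$, and there are fewer than $b$ of these.
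\end{proof}

\begin{lemma}[Cluster learner]\label{lem:cluster}
Partition $\cV$ into clusters. For each cluster $S$, let $h_S\le D$ be an integer such that every member can reach every other member in any $h_S$ consecutive rounds. For a singleton, $h_S=0$. Then, for a suitable schedule and learner,
\[
\E\,G(x_o)\le CMR\bigg[\frac DK+\frac1{\sqrt N}+\frac1n\sum_S\Big(|S|\sqrt{\frac{h_S}K}+\sqrt{\frac{b|S|}N}\Big)\bigg].
\]
\end{lemma}

\begin{proof}
Place the rounds at the multiples of $1/K$ and the oracle steps at the multiples of $1/N$ in $(0,1]$. A half-open interval of length $\ell$ contains at least $\lfloor\ell K\rfloor$ rounds and $\lfloor\ell N\rfloor$ oracle steps. Put
\[
\ell_*=\frac1N+\frac DK,\qquad \ell_S=\frac1N+\frac{h_S}K,\qquad P=\Big\lfloor\frac1{3\ell_*}\Big\rfloor.
\]
If $P=0$, the claim follows from $G\le4MR$. Otherwise $1/P\le6\ell_*$.

Each phase has length $3\ell_*$, and its last third is reserved for communication. In the first two thirds, cluster $S$ performs $\lfloor\ell_*/\ell_S\rfloor$ cycles of length $2\ell_S$. In the first half of a cycle, every member makes $k_S=\lfloor N\ell_S\rfloor$ calls at the current point of the cluster. In the second half, the members exchange their feedback and take a projected step along its average. These calls get equal weights, and all other calls get weight zero. The total number of cycles $T_S$ satisfies $T_S\ge1/(12\ell_S)$ and $T_Sk_S\ge N/24$.

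The iterates of the cluster are $x^1=0$ and $x^{l+1}=\proj_\cC(x^l-\eta(v^l+\omega^l))$. Here $\norm{v^l}\le7M$, and the $\omega^l$ are martingale differences of variance at most $\sigma_S^2=16M^2b/(k_S|S|)$. Expanding $\norm{x^{l+1}-x}^2$ and summing gives
\[
\max_{x\in\cC}\sum_l\ip{v^l}{x^l-x}\le\frac{R^2}{2\eta}+\frac\eta2\sum_l\norm{v^l+\omega^l}^2-\sum_l\ip{\omega^l}{x^l}+R\Big\lVert\sum_l\omega^l\Big\rVert.
\]
For $\eta=R/\sqrt{T_S(49M^2+\sigma_S^2)}$, the expectation is at most $R\sqrt{T_S}(7M+2\sigma_S)$. Thus
\[
\Reg\le\sum_S\frac{|S|}n\cdot\frac{R(7M+2\sigma_S)}{\sqrt{T_S}},
\]
and Theorem~\ref{th:red} completes the proof.
\end{proof}

The next lemma is the main lower bound. Its instance is a maximum of hidden pieces with decreasing offsets, as in \cite{nemirovski}. Noise that reveals a whole piece with small probability, as in \cite{minmax}, lets a lucky node run ahead and costs logarithmic factors. Our noise reveals each piece a few coordinates at a time. A norm term, similar in spirit to the wall of \cite{wall}, makes partial knowledge useless.

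\begin{definition}\label{def:cert}
A \emph{certificate} consists of a set $U\subset\cV$, positive integers $L$ and $J_i$ for $i\in U$, and an integer $r(q)\in[J_{i(q)},L]$ for each call $q$ at a node of $U$. For every such $q$, its ancestors $p$ at nodes of $U$ must satisfy:
\begin{enumerate}
\item[(i)] all of them have $r(p)\le r(q)$;
\item[(ii)] fewer than $b$ of them have $r(p)>r(q)-J_{i(q)}$.
\end{enumerate}
The \emph{value} of the certificate is $\frac1n\sum_{i\in U}\sqrt{J_i/L}$.
\end{definition}

In particular, $J_i=1$, $r=r_U$ and $L=\Lambda(U)$ form a certificate of value $\frac{|U|}n\Lambda(U)^{-1/2}$. We call it the \emph{rank certificate} of $U$.

\begin{lemma}\label{lem:cert}
If certificates with pairwise disjoint sets have values $\beta_1,\dots,\beta_a$, then
\[
\Err\ge\tfrac15MR\,(\beta_1^2+\dots+\beta_a^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
By scaling, let $R=1$, and let $\cC$ be the unit ball. We first treat one certificate, of value $\beta$.

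\emph{The instance.} Split the coordinates into $2L$ blocks, each made of $Q$ slots of dimension $m$. For each block $j$, independently draw a uniform slot and a uniform vector $u_j\in\{\pm m^{-1/2}\}^m$. Let $x[j]\in\R^m$ be the part of $x$ in the chosen slot. For a small $\delta>0$, put
\[
\phi_j(x)=\norm{x[j]}-2\ip{u_j}{x[j]},\qquad
f_i(x)=\frac M3\max_{J_i\le k\le2L}\bigg\{\frac1{\sqrt{J_i}}\sum_{j=k-J_i+1}^k\phi_j(x)-k\delta\bigg\}\quad(i\in U).
\]
The other nodes have $f_i=0$ and $\tilde g_i=0$. The $\phi_j$ are convex, $3$-Lipschitz and depend on disjoint coordinates. So each $f_i$ is convex and $M$-Lipschitz.

The oracle selects the smallest maximizing $k$. For each $j$ in the corresponding sum, it returns in the chosen slot of block $j$ the vector
\[
\frac M{3\sqrt{J_i}}\Big(\frac{x[j]}{\norm{x[j]}}-\frac2\theta\,u_j\odot I_j\Big),\qquad\theta=\frac1{1+32(b-1)},
\]
with $0/0=0$. All other coordinates of the answer are zero. Here $\odot$ is the coordinatewise product, and each call draws fresh masks $I_1,\dots,I_{2L}$ with independent Bernoulli$(\theta)$ entries. The mean is a subgradient of norm at most $M$. The variance is $\frac49M^2(1/\theta-1)\le16M^2(b-1)\le\sigma^2$.

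\emph{The truncated run.} Run the algorithm with the maximum at each call $q$ restricted to $k\le r(q)$. Put $\delta'=\delta/(2\sqrt L)$. We claim that the following hold for all calls $q$ at $U$, with probability tending to $1$ as $Q,m\to\infty$, uniformly over algorithms:
\begin{align}
|\phi_j(x_q)|&\le\delta'\ \text{ for }j>r(q),\qquad |\phi_j(x_o)|\le\delta'\ \text{ for }j>L,\label{eq:e1}\\
\phi_j(x_q)&\ge0\ \text{ for }j>r(q)-J_{i(q)}.\label{eq:e2}
\end{align}

Let $j>r(q)$. By (i), no answer to an ancestor of $q$ involves block $j$. So $x_q$ is independent of the chosen slot, and $\E\norm{x_q[j]}^2\le1/Q$. The same holds for $x_o$ when $j>L$. Markov's inequality and $|\phi_j(x)|\le3\norm{x[j]}$ give \eqref{eq:e1}.

Now let $j>r(q)-J_{i(q)}$, and let $A$ be the set of ancestors $p$ of $q$ at $U$ with $r(p)\ge j$. By (ii), $|A|\le b-1$. Call a coordinate of $u_j$ \emph{exposed} if the mask $I_j$ of some call in $A$ selects it. Coordinates are exposed independently, each with probability at most $(b-1)\theta\le1/32$. By Hoeffding's inequality, at most $m/16$ of them are exposed, except with probability $e^{-m/512}$. In that case they contribute at most $\norm{x_q[j]}/4$ to $\ip{u_j}{x_q[j]}$.

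Condition on all the randomness except the unexposed coordinates of $u_j$, which remain independent uniform signs. They affect the answers to the ancestors of $q$ only through the indices $k$ selected at the calls in $A$. Hence $x_q$ belongs to a fixed list of at most $L^b$ vectors. For each vector $x$ in this list, the unexposed coordinates contribute more than $\norm{x[j]}/4$ with probability at most $e^{-m/32}$. So $\phi_j(x_q)\ge0$, except with probability $e^{-m/512}+L^be^{-m/32}$. A union bound over $q$ and $j$ proves the claim.

\emph{The true run.} Assume \eqref{eq:e1} and \eqref{eq:e2}. Take a call $q$ at node $i\in U$ and an index $k>r(q)$. Then
\[
\sum_{j=k-J_i+1}^k\phi_j(x_q)\le\sum_{j=r(q)-J_i+1}^{r(q)}\phi_j(x_q)+J_i\delta'.
\]
Since $\sqrt{J_i}\,\delta'<\delta$, piece $k$ is strictly smaller than piece $r(q)$. By induction over the calls, the true run coincides with the truncated one.

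The piece $k=2L$ involves only blocks $j>L$, so $f_i(x_o)\ge-ML\delta$. Let $x^*$ be the unit vector with $x^*[j]=u_j/\sqrt{2L}$ for all $j$. For $\lambda\ge0$ and $i\in U$,
\[
f_i(\lambda x^*)\le-\frac{\lambda M}3\sqrt{\frac{J_i}{2L}}.
\]
Taking $\lambda=1$ gives $G(x_o)\ge M\beta/(3\sqrt2)-ML\delta$.

\emph{Several certificates.} Build independent instances in orthogonal spaces and truncate all of them. In the argument for one set $U$, the answers at other nodes are functions of their queries and of independent randomness, so the argument is unchanged. Compare $x_o$ with $\sum_l\lambda_lx_l^*$, where $\lambda_l=\beta_l/(\beta_1^2+\dots+\beta_a^2)^{1/2}$. Since $1/(3\sqrt2)>1/5$ and $G\ge0$, we can take $\delta$ small and then $Q,m$ large to obtain the stated bound on average over the instance. It therefore holds for some fixed instance.
\end{proof}

The last lemma is the alternation argument of \cite{arjevani,scaman,kovalev24}, in a form that needs no span assumption.

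\begin{lemma}\label{lem:alt}
Let $A,B\subset\cV$ be disjoint and of equal size. Suppose that the schedule is cut into $E$ consecutive epochs, and no call at $B$ is an ancestor of a call at $A$ in the same epoch. Then $\Err\ge|A|MR/(4nE)$.
\end{lemma}

\begin{proof}
Let $R=1$ and $L=2E+1$. Take $L$ disjoint groups of $Q$ coordinates, and let $u_j$ be an independent uniform basis vector from group $j$. Put $a_k=L^{-1/2}\sum_{j\le k}(-1)^ju_j$ for $1\le k\le L$. The nodes of $A$ and $B$ hold, respectively,
\[
f_A(x)=M\max_{k\text{ odd}}\{\ip{a_k}x-k\delta\},\qquad f_B(x)=M\max_{k\text{ even}}\{-\ip{a_k}x-k\delta\}.
\]
The other nodes hold zero. The oracle returns the exact gradient of the first maximizing piece.

In epoch $e$, truncate the maxima at $2e-1$ for $A$ and at $2e$ for $B$. By hypothesis, the ancestors of a call have cutoffs no larger than its own. So each query at $A\cup B$ is independent of the $u_j$ beyond its cutoff, and $x_o$ is independent of $u_L$. With probability tending to $1$ as $Q\to\infty$, all the corresponding inner products are at most $\delta/L$ in absolute value. Then every piece beyond a cutoff is smaller than the piece at the cutoff, so the true and truncated runs coincide. Moreover,
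\[
f_A(x_o)+f_B(x_o)\ge M\big(\ip{a_L-a_{L-1}}{x_o}-2L\delta\big)\ge-M(2L+1)\delta.
\]
At $x^*=L^{-1/2}\sum_ju_j$, the product $\ip{a_k}{x^*}$ equals $-1/L$ for odd $k$ and $0$ for even $k$. So $f_A(x^*)+f_B(x^*)\le-M/L\le-M/(3E)$. Take $\delta$ small and $Q$ large.
\end{proof}

\section{Proofs of Proposition~\ref{pr:gen} and Theorem~\ref{th:gen}}\label{app:gen}

\subsection*{Lower bound}

For each $k\ge0$ with $4^k\le n$, take a set of size $4^k$ that attains $\Lambda_{4^k}$, and remove from it the sets chosen for smaller $k$. The resulting sets $U_k$ are disjoint, with $|U_k|\ge\frac23 4^k$ and $\Lambda(U_k)\le\Lambda_{4^k}$. Let $\beta_k$ be the values of their rank certificates. Since $\Lambda_j$ is non-decreasing in $j$,
\[
\rho\le\frac3n\sum_k\frac{4^k}{\sqrt{\Lambda_{4^k}}}\le\frac92\sum_k\beta_k\le\frac92\sqrt{1+\log_4n}\,\Big(\sum_k\beta_k^2\Big)^{1/2}.
\]
Apply Lemma~\ref{lem:cert}. \qed

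\subsection*{Upper bound}

We may assume $E\ge2$. There are $P=\lfloor E/2\rfloor\ge E/3$ phases, each consisting of a working period and a communication period. Add to the working period a terminal event $\top$ that has all its calls as ancestors. Every node can compute a point $x_\top$ during the communication period. This point is the starting point $x^{\rm in}$ of the next phase. Initially, $x^{\rm in}=0$.

\emph{Step 1: a random walk for each set.} Fix $U$ and compute the ranks within one period. Let $\Lambda^\circ$ be the largest rank, and let $Q_U$ be the number of calls at $U$ in the period. Using Lemma~\ref{lem:rank}(b), give each call of rank $l\ge2$ exactly $b$ \emph{parents} among its ancestors of rank $l-1$. The parents of $\top$ are $b$ calls of rank $\Lambda^\circ-1$ if $\Lambda^\circ\ge2$, and $\min\{b,Q_U\}$ calls of rank $1$ otherwise.

For an event with parents $p_1,\dots,p_k$ in chronological order, put
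\[
\vartheta_0=\Big(1-\frac1b\Big)^k,\qquad\vartheta_l=\frac1b\Big(1-\frac1b\Big)^{k-l}\quad(1\le l\le k).
\]
These numbers sum to one. Start a random walk at $\top$. At each event, it moves to $p_l$ and \emph{marks} it with probability $\vartheta_l$, and it moves to $p_1$ without marking with probability $\vartheta_0$. The walk stops at rank $1$.

Let $\pi_U(q)$ and $\mu_U(q)$ be the probabilities that $q$ is visited and marked, respectively, and put $a_U=\sum_q\mu_U(q)$. The walk enters each rank at most once, so $\mu_U(q)\le1/b$. Also, $1-\vartheta_0\ge k/(2b)$. We relate $a_U$ to the value $\Lambda(U)$ for the whole run, using Lemma~\ref{lem:rank}.
\begin{itemize}
\item If $\Lambda^\circ\ge2$, then $a_U\ge(\Lambda^\circ-1)/2\ge\Lambda^\circ/4$ and $\Lambda(U)\le E\Lambda^\circ$.
\item If $\Lambda^\circ=1$, then $a_U\ge\frac12\min\{1,Q_U/b\}$ and $\Lambda(U)\le\min\{E,1+EQ_U/b\}$.
\end{itemize}
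In both cases,
\begin{equation}\label{eq:a}
\Lambda(U)\le1+4Ea_U\le13\max\{1,Pa_U\}.
\end{equation}

\emph{Step 2: balancing the weights.} Start with zero weights and $U_1=\cV$. At stage $j$, add $\alpha_j\mu_{U_j}(q)/a_{U_j}$ to the weight of every call $q$. Here $\alpha_j$ is the largest number for which no node has total weight above $1/n$. Let $U_{j+1}$ be the set of nodes whose weight is still below $1/n$. After at most $n$ stages, every node has weight exactly $1/n$. Writing the subscript $j$ for $U_j$, the final weights are
\[
w_q=\sum_j\frac{\alpha_j}{a_j}\,\mu_j(q).
\]
The weight still missing before stage $j$ is $m_j=\sum_{l\ge j}\alpha_l\le|U_j|/n$. Hence $\Lambda(U_j)\ge\Lambda_{\lceil un\rceil}$ for $u\in(m_{j+1},m_j]$, and
\begin{equation}\label{eq:greedy}
\sum_j\frac{\alpha_j}{\sqrt{\Lambda(U_j)}}\le\int_0^1\frac{du}{\sqrt{\Lambda_{\lceil un\rceil}}}=\rho.
\end{equation}

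Since $\ip{v_q}{x_q-x}\le14MR$, a stage with $Pa_j<1$ contributes at most $14MR\alpha_j$ to the regret, whatever the query points are. In Steps 3 and 4, sums over $j$ run over the remaining stages, and $w'_q$ denotes their part of the weight.

\emph{Step 3: the query points.} Put $\eta_j=R/(8M\sqrt{Pa_j})$ and $\lambda_j=\alpha_j/(a_j\eta_j)$. For each $j$ and each event $q$ with $\pi_j(q)>0$, define a proposal $X_q^j$. If $q$ has rank $1$ for $U_j$, then $X_q^j=x^{\rm in}$. Otherwise, start from $X=x_{p_1}$ and process the parents $p=p_1,\dots,p_k$ of $q$ by
\begin{equation}\label{eq:mix}
X\leftarrow\Big(1-\frac1b\Big)X+\frac1b\,(x_p-\eta_j\tilde v_p).
\end{equation}
The result is $X_q^j$. A mixing step of this form is used in \cite{xie}. Finally, set
\[
x_q=\proj_\cC\bigg(\frac{\sum_j\lambda_j\pi_j(q)X_q^j}{\sum_j\lambda_j\pi_j(q)}\bigg),
\]
or $x_q=0$ if the denominator vanishes. This rule uses only $x^{\rm in}$ and the ancestors of $q$.

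\emph{Step 4: the regret.} Write the result of \eqref{eq:mix} as $X^+=Y-\eta_j\omega_p/b$. Convexity of the squared norm gives, for every $x\in\cC$,
\[
\norm{X^+-x}^2\le\Big(1-\frac1b\Big)\norm{X-x}^2+\frac1b\Big(\norm{x_p-x}^2-2\eta_j\ip{v_p}{x_p-x}+2\eta_j\ip{\omega_p}x+Z\Big),
\]
where $Z=\eta_j^2\norm{v_p}^2-2\eta_j\ip{\omega_p}Y+\eta_j^2\norm{\omega_p}^2/b$ does not depend on $x$. The parents are processed chronologically, so $Y$ is determined before $\omega_p$ is drawn. This remains true although different stages share calls. Hence $\E Z\le65\eta_j^2M^2$.

Unrolling this inequality bounds $\norm{X_q^j-x}^2$ by $\vartheta_0\norm{x_{p_1}-x}^2$ plus the last bracket for each $p_l$, taken with weight $\vartheta_l$. Also, by convexity and non-expansiveness of the projection,
\[
\sum_j\lambda_j\pi_j(q)\norm{x_q-x}^2\le\sum_j\lambda_j\pi_j(q)\norm{X_q^j-x}^2.
\]
Sum this over all events $q$ of a phase, including $\top$, and insert the unrolled bounds. The $\vartheta_l$ are the transition probabilities of the walks. So, for each call $p$, the term $\norm{x_p-x}^2$ has coefficient $\sum_j\lambda_j\pi_j(p)$ on both sides and cancels. Each walk starts at $\top$ and visits exactly one call of rank $1$. With $\lambda=\sum_j\lambda_j$, what remains is
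\[
2\sum_pw'_p\ip{v_p}{x_p-x}\le\lambda\big(\norm{x^{\rm in}-x}^2-\norm{x_\top-x}^2\big)+2\Big\langle\sum_pw'_p\omega_p,\,x\Big\rangle+Z',
\]
where $Z'$ does not depend on $x$ and $\E Z'\le65M^2\sum_j\alpha_j\eta_j$.

The squared distances telescope over the phases. The $\omega_p$ are orthogonal and $\sum_p\mu_j(p)^2\le a_j/b$ in each phase. Hence the noise term, summed over all phases, satisfies
\[
\E\Big\lVert\sum_pw'_p\omega_p\Big\rVert\le\sum_j\frac{\alpha_j}{a_j}\,\sigma\sqrt{\frac{Pa_j}b}\le4M\sum_j\alpha_j\sqrt{\frac P{a_j}}.
\]
The contribution of $w'$ to $\Reg$ is therefore at most
\[
\sum_j\alpha_j\Big(\frac{R^2}{2Pa_j\eta_j}+\frac{65}2M^2\eta_j+\frac{4MR}{\sqrt{Pa_j}}\Big)\le13MR\sum_j\frac{\alpha_j}{\sqrt{Pa_j}}.
\]
Restoring the stages with $Pa_j<1$ and applying \eqref{eq:a} and \eqref{eq:greedy}, we obtain
\[
\Reg\le14MR\sum_j\frac{\alpha_j}{\sqrt{\max\{1,Pa_j\}}}\le51MR\,\rho.
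\]
Theorem~\ref{th:red} completes the proof. \qed

\section{Proofs of Proposition~\ref{pr:fix} and Theorem~\ref{th:fix}}\label{app:fix}

\subsection*{Lower bound}

The rank certificate of $\cV$ has value at least $N^{-1/2}$. We construct a second certificate for the other term of \eqref{eq:fix}.

If $q$ is made in the $l$-th oracle step, after $k$ rounds, put $t(q)=k/K+l/N\le2$. Define
\[
U=\cV,\qquad J_i=\tau_i/4,\qquad r(q)=t(q)+J_{i(q)},\qquad L=3.
\]
These numbers are rational. Multiplying them by a common denominator changes neither the conditions of Definition~\ref{def:cert} nor the value.

For adjacent nodes $i$ and $j$ we have $V_j(h+1)\ge V_i(h)$. It follows that $|\tau_i-\tau_j|\le\dist(i,j)/K$ for all $i,j$. Let $p\prec q$, with $p$ at node $j$ and $q$ at node $i$, and put $u=t(q)-t(p)$. Then $u\ge\dist(i,j)/K$, so $J_j\le J_i+u/4$. This proves (i).

For (ii), suppose that $r(p)>r(q)-J_i=t(q)$. Then $u<J_j\le\tau_i/4+u/4$, so $u<\tau_i/2$. Let $h$ be the largest integer below $K\tau_i/2$. The node $j$ is within distance $h$ of $i$, and $p$ belongs to one of fewer than $N\tau_i/2$ oracle steps. So there are fewer than $V_i(h)N\tau_i/2$ such calls. On the other hand,
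\[
\tau_i\le\frac hK+\frac b{NV_i(h)}<\frac{\tau_i}2+\frac b{NV_i(h)},
\]
which gives $V_i(h)N\tau_i/2<b$. This proves (ii).

The value of the certificate is $\frac1n\sum_i\sqrt{\tau_i/12}$. Apply Lemma~\ref{lem:cert} to each of the two certificates. \qed

\subsection*{Upper bound}

Suppose that $\tau_i=1$ for some $i$. Then $D/K+b/(nN)\ge1$, so either $D/K\ge1/2$ or all $\tau_j\ge1/2$. In both cases the claim follows from $G\le4MR$. Assume therefore that all $\tau_i<1$.

We choose centers by the greedy rule of Mettu and Plaxton \cite{mettu}. Scan the nodes in non-decreasing order of $\tau_i$. If an existing center lies within distance $2K\tau_i$ of $i$, assign $i$ to one such center. Otherwise, make $i$ a center and assign it to itself. For a center $o$, let $B_o$ be the ball of radius $K\tau_o$ around it. These balls are disjoint, and
\begin{equation}\label{eq:ball}
\frac bN\le\tau_o|B_o|,\qquad\tau_j>\frac{\tau_o}2\ \text{ for all }j\in B_o.
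\end{equation}
The first inequality holds because the minimizing $h$ in \eqref{eq:fix} is at most $K\tau_o$. If the second failed for some $j$, then $j$ would have been scanned before $o$. Its center would lie within distance $K\tau_o+2K\tau_j\le2K\tau_o$ of $o$, and $o$ would not be a center.

For $k\ge0$, let the cluster $S_{o,k}$ consist of the nodes $j$ assigned to $o$ with $4^k\tau_o\le\tau_j<4^{k+1}\tau_o$. Let $h_S$ be the largest graph distance between members of $S$. Then $h_S\le D$, and $h_S\le16K\tau_j$ for every $j\in S$. Hence
\[
\sum_S|S|\sqrt{h_S/K}\le4\sum_j\sqrt{\tau_j}.
\]
By \eqref{eq:ball} and the inequality of arithmetic and geometric means,
\[
\sqrt{\frac{b|S_{o,k}|}N}\le\sqrt{\tau_o|B_o||S_{o,k}|}\le\frac{\sqrt{\tau_o}}2\big(2^{-k}|B_o|+2^k|S_{o,k}|\big).
\]
Summing over $k$ and $o$, and using \eqref{eq:ball} and the disjointness of the balls, we get
\[
\sum_S\sqrt{\frac{b|S|}N}\le\sum_o|B_o|\sqrt{\tau_o}+\frac12\sum_j\sqrt{\tau_j}\le2\sum_j\sqrt{\tau_j}.
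\]
Apply Lemma~\ref{lem:cluster}. \qed

\section{Proofs of Proposition~\ref{pr:tv} and Theorem~\ref{th:tv}}\label{app:tv}

\subsection*{Lower bound}

We use the star with a rotating center from \cite{kovalev21}, with a group of nodes as the center. Choose $D-1$ disjoint groups of $h=\lfloor n/(3(D-1))\rfloor$ nodes each. The groups take turns, in cyclic order, to be \emph{active} for one round. The active nodes are adjacent to all nodes, and there are no other edges. Let $U$ be the set of nodes outside the groups, so that $|U|\ge2n/3$.

The same group is active in the first and the last of any $D$ consecutive rounds, so Assumption~\ref{ass:D} holds. The non-zero eigenvalues of each Laplacian are $h$ and $n$. Dividing the Laplacians by $n$ gives gossip matrices with $\chi=n/h\le6D$.

In $D-1$ consecutive rounds, no node of $U$ can reach another. Indeed, every edge has an active endpoint, and each group is active only once. By induction over the rounds, no node in a group is informed before its active round. So the active nodes never transmit the information, and they are the only neighbors of $U$.

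Cut the schedule into $E\le2K/D+1$ epochs with at most $D-1$ rounds each. Lemma~\ref{lem:alt}, applied to two disjoint subsets of $U$ of size $\lfloor n/3\rfloor$, gives
\[
\Err\ge cMR\min\{1,D/K\}.
\]
Within an epoch with $N_e$ oracle steps, a call at $U$ has at most $N_e$ ancestors at $U$. Lemma~\ref{lem:rank} therefore gives
\[
\Lambda(U)\le\sum_e\Big(1+\frac{N_e}b\Big)\le1+\frac{2K}D+\frac Nb,\qquad\Lambda(U)\le N,\qquad\Lambda(U)\le1+\frac{nN}b.
\]
By Lemma~\ref{lem:cert}, $\Err\ge\frac2{15}MR\,\Lambda(U)^{-1/2}$. The three estimates of $\Lambda(U)$ give the remaining terms of \eqref{eq:tv}. \qed

\subsection*{Upper bound}

Apply Lemma~\ref{lem:cluster} once with singleton clusters, and once with the single cluster $\cV$ and $h_\cV=D$. Up to the factor $CMR$, the two bounds are
\[
\frac DK+\frac1{\sqrt N}+\sqrt{\frac bN}
\qquad\text{and}\qquad
\frac DK+\frac1{\sqrt N}+\sqrt{\frac DK}+\sqrt{\frac b{nN}}.
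\]
The smaller of them, together with $G\le4MR$, gives \eqref{eq:tv}. \qed

\section{Proof of Corollary~\ref{cor}}

For the upper bounds, take $N$ to be a large constant multiple of $b\kappa^2/s$. Since $s\le\min\{n,b\}$, both $N^{-1/2}$ and $\sqrt{b/(nN)}$ are at most a small multiple of $1/\kappa$. The time-varying case now follows from Theorem~\ref{th:tv}.

On a connected graph, $V_i(h)\ge\min\{n,h+1\}$. On the grid, $V_i(h)=\Theta(\min\{n,(h+1)^\nu\})$ and $D=\Theta(n^{1/\nu})$. So $V_i(h)\ge s$ for some $h=\cO(s)$ in general, and for some $h=\cO(s^{1/\nu})$ on the grid. Then $\tau_i\le h/K+b/(Ns)$, and Theorem~\ref{th:fix} applies.

For the lower bounds, we have $b/N\ge s/\kappa^2$. For large $s_0$, Proposition~\ref{pr:tv} allows accuracy $\varepsilon$ only if $\sqrt{D/K}=\cO(1/\kappa)$, that is, $K=\Omega(D\kappa^2)$.

On the grid, Proposition~\ref{pr:fix} requires $\tau_i=\cO(\kappa^{-2})$ for some $i$. The minimizing $h$ then satisfies $V_i(h)=\Omega(s)$ and $K=\Omega(h\kappa^2)$. For large $s_0$, the first relation gives $h=\Omega(s^{1/\nu})$. Finally, the grid contains two opposite slabs of $\Omega(n)$ nodes at distance $\Omega(n^{1/\nu})$ from each other. Lemma~\ref{lem:alt} applies to them with $E=\cO(1+K/n^{1/\nu})$ and gives $K=\Omega(n^{1/\nu}\kappa)$. \qed

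\end{document}
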